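# Polylogarithmic ex-ante max-distortion for matching with preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism must match $n$ agents to $n$ items that lie in an unknown metric space, and it sees only how each agent ranks the items by distance. Hastings and Ramakrishnan asked how well such a mechanism can protect the worst-off agent. Writing $\mathrm{OPT}$ for the least possible maximum cost of a perfect matching, they guaranteed every agent cost $O(n^{\log_2 3})\cdot\mathrm{OPT}$, and conjectured that a constant factor is attainable.

We give a randomized mechanism under which *every* agent has expected cost $O(\log^6 n)\cdot \mathrm{OPT}$, in every metric consistent with the rankings. The guarantee is information-theoretic, and our implementation takes exponential time. We also prove that any mechanism can be forced to give some agent expected cost $\Omega(\log\log n)\cdot\mathrm{OPT}$, so the conjecture fails even for expected costs. Finally, we settle the problem that they proposed as a first step. For any given item, the rankings identify an agent within distance $O(\sqrt n)\cdot \mathrm{OPT}$ of it, and this bound is tight.

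## 1 Introduction

Systems that assign students to schools or tenants to apartments usually collect rankings rather than numerical costs. The *metric distortion* framework [ABP15], which grew out of [PR06], measures what is lost by doing so. Costs are distances in a hidden metric, and the outcome is compared with the optimum in the worst metric that could have produced the rankings.

Most work on matching in this framework concerns the total cost. Random Serial Dictatorship has distortion $O(n)$ [CFF+16], and every mechanism has distortion $\Omega(\log n)$ [ACR23]. Charikar et al. [CHH+26] recently obtained the first sublinear bound, $O(n^{\log_4 3})$.

A small total is little comfort to an agent who pays most of it. Hastings and Ramakrishnan [HR25] therefore studied the *max-distortion*, which compares the cost of the worst-off agent with the optimal maximum cost. They proved an upper bound of $O(n^{\log_2 3})$ for a version of the RepMatch mechanism of [ACR23], and a lower bound of $7$ for deterministic mechanisms. They conjectured that the truth is a constant.

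The standard way to share an unavoidable burden in assignment problems is a lottery, judged by what it offers each participant in expectation [HZ79, BM01]. We call the resulting measure the *ex-ante max-distortion*. Guarantees for the total cost say little about it. Suppose that one agent and one item sit at opposite ends of a path of length $n$, with a co-located agent and item at each integer point in between. Sending the first agent across the whole path minimizes the total, although everyone could have paid at most $1$. We know of no published bound on the ex-ante max-distortion in general metrics that improves on $O(n^{\log_2 3})$.

**Question 1.** Using only rankings, can a lottery give every agent an expected cost close to the optimal maximum cost?

### 1.1 Our Contributions

Our main result answers Question 1 positively, up to a polylogarithmic factor.

**Theorem 1.** There is a randomized mechanism for $n$ agents and $n$ items that always outputs a perfect matching and has ex-ante max-distortion $O(\log^6 n)$.

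The theorem holds in arbitrary metrics. We do not claim that the mechanism is truthful or runs in polynomial time. The bound on each agent's expected ratio of cost to $\mathrm{OPT}$ survives even if the metric is chosen after the matching is drawn. This has a consequence for deterministic mechanisms.

**Corollary 2.** There is a deterministic mechanism such that, for every $\varepsilon>0$, all but $\varepsilon n$ agents have cost $O(\varepsilon^{-1}\log^6 n)\cdot\mathrm{OPT}$. The exceptional agents do not depend on the metric.

The dependence on $n$ in Theorem 1 cannot be removed.

**Theorem 3.** Every randomized mechanism has ex-ante max-distortion $\Omega(\log\log n)$.

As a step toward their conjecture, [HR25] asked whether one can name, for each item, an agent within distance $O(1)\cdot\mathrm{OPT}$ of it. The named agents need not be distinct. We determine the best possible factor.

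**Theorem 4.** For every instance and every item $b$, there is an agent within distance $O(\sqrt n)\cdot\mathrm{OPT}$ of $b$ in all consistent metrics. The factor $\sqrt n$ is optimal, even for the expected distance of a randomly chosen agent.

Someone must receive each item, so Theorem 4 also shows that the expected cost of each agent in Theorem 1 cannot be replaced by the expected maximum cost.

**Overview of the proof.** The usual way to match with rankings is to assign some agents and recurse. Each round then inherits the errors of earlier rounds, and the losses multiply. We instead bound the cost at each distance scale directly, in three steps.

1. We compare two possible worlds, each a consistent metric with a cheap matching. If they disagree by $L$ about two items on an alternating cycle, those items are $\Omega(L^2)$ steps apart (Section 3).
2. At each scale we build one auxiliary metric that serves all worlds at once, and use it to form soft clusters. Step 1 lets us show that a cluster of radius $\tau$ contains the same mass of agents and items, up to relative error $\mathrm{polylog}(n)/\tau$ (Sections 4.1 and 4.2).
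3. We correct these imbalances by moving every agent with the same small probability. Each agent pays a polylogarithmic amount per scale (Section 4.3).

### 1.2 Related work

Constant distortion is attainable for the maximum cost when the metric is a line [FGL+25] or the item locations are known [AZ21]. For the total cost, the thin matchings of Haqi and Oveis Gharan [HO26] turn a randomized mechanism into a deterministic one at a polylogarithmic loss. Theorems 1 and 4 show that the ex-ante max-distortion admits no such conversion. Barak and Talgam-Cohen [BT26] compare the maximum expected cost with the expected maximum cost in facility location.

We use Frink's metrization lemma [Fri37, Sch06]. Our soft clusters are the membership probabilities of a clustering with random shifts, in the spirit of [MPX13], and correcting imbalances scale by scale is familiar from tree embeddings [FRT04]. The proof of Theorem 4 combines a maximal lottery [Fis84], a tool brought to metric voting by [CRWW24], with an ordinal form of the median trick for metric spaces [NY83].

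## 2 Preliminaries

**Instances and metrics.** An instance consists of a set $A$ of $n$ agents, a set $B$ of $n$ items, and a strict ranking of $B$ for each agent. We write $\mathrm{top}(a)$ for the favorite item of $a$. Metrics are defined on $A\cup B$ and may put distinct points at distance $0$. A metric $d$ is *consistent* if $d(a,b)\le d(a,b')$ whenever $a$ ranks $b$ before $b'$.

**Distortion.** Let $\mathrm{OPT}(d)=\min_M\max_a d(a,M(a))$, where $M$ ranges over perfect matchings. A mechanism maps each instance to a random perfect matching $M$. It has *ex-ante max-distortion* at most $\alpha$ if
$$\mathbb E\,[d(a,M(a))]\le\alpha\cdot\mathrm{OPT}(d)$$
for every instance, every consistent $d$, and every agent $a$.

**Scenarios.** A *scenario* $i$ is a consistent metric $d_i$ together with a perfect matching $M_i$ such that $d_i(a,M_i(a))\le1$ for all $a$. The *owner* of item $b$ in scenario $i$ is $b^i=M_i^{-1}(b)$. Define
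$$\bar d(x,y)=\sup_i d_i(x,y)\in[0,\infty],$$
where the supremum is over all scenarios. This function depends only on the instance. By scaling, every consistent $d$ satisfies $d(x,y)\le \bar d(x,y)\cdot\mathrm{OPT}(d)$ whenever $\bar d(x,y)$ is finite.

Every scenario has $d_i(a,\mathrm{top}(a))\le 1$. Hence, for agents $x,y,z$,
$$y\text{ ranks }\mathrm{top}(z)\text{ no later than }\mathrm{top}(x)\quad\Longrightarrow\quad d_i(y,z)\le d_i(y,x)+2\ \text{ for all }i. \tag{1}$$

**Known results.** We use the following three statements.

**Proposition 5** ([Fri37]; see [Sch06, Theorem 1.2]). Let $\kappa$ be a symmetric function on pairs, zero on the diagonal and positive elsewhere, with $\kappa(x,z)\le2\max\{\kappa(x,y),\kappa(y,z)\}$ for all $x,y,z$. Then the shortest-path metric $\rho$ with edge lengths $\kappa$ satisfies $\kappa/4\le\rho\le\kappa$.

**Proposition 6** ([Tuc56]). For every real skew-symmetric matrix $S$, there is a probability vector $p$ with $Sp\ge0$ and with $p+Sp$ positive in every coordinate.

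**Proposition 7** ([HR25, Theorem 1]). RepMatch outputs a perfect matching $M_0$ with $\bar d(a,M_0(a))=O(n^2)$ for all $a$.

## 3 Comparing Two Scenarios

The *disagreement* of scenarios $i$ and $j$ at item $b$ is
$$f_{ij}(b)=\min\{d_i(b^j,b),\ d_j(b^i,b)\}.$$
It is large when each scenario places $b$ far from its owner in the other. By the triangle inequality,
$$\min\{d_i(b^i,b^j),\ d_j(b^i,b^j)\}\le f_{ij}(b)+1. \tag{2}$$

An *$(i,j)$-walk* is a sequence $(a_t,b_t)_{t\in\mathbb Z}$ with $M_j(a_t)=b_t=M_i(a_{t+1})$. It runs around an alternating cycle, so its period is at most $n$. Up to a shift of indices, each agent and each item lies on exactly one such walk.

**Lemma 8.** Let $K=5000$. On any $(i,j)$-walk, the numbers $f_t=f_{ij}(b_t)$ satisfy
$$\min\{f_s,f_t\}\le K\sqrt{t-s}\qquad\text{for all }s<t.$$
In particular, $f_{ij}(b)\le K\sqrt n$ for every item $b$.

*Proof.* Write $d=d_i$ and $d'=d_j$. We use strong induction on $T=t-s$. Suppose that $L=\min\{f_s,f_t\}$ exceeds $K\sqrt T$.

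Call an agent $x$ *$r$-tilted* if every item $b$ satisfies
$$d(x,b)\le r\quad\text{or}\quad d'(x,b)\ge L-r.$$
If one item satisfies both inequalities, then $x$ is $r$-tilted, since earlier items on her list satisfy the first and later items satisfy the second. Thus the item $b_s$ shows that $a_{s+1}$ is $(L/4)$-tilted.

**Passing the tilt along the walk.** Let $H=\lfloor L/48\rfloor$ and $r_l=L/4+2l$, so that $r_l\le L/3$ for $l\le 2H$. We construct indices
$$s+1=p_0<p_1<\dots<p_{2H}\le t$$
such that $a_{p_l}$ is $r_l$-tilted.

Given $x=a_{p_l}$, let $q$ be the largest index in $[p_l,t]$ with $d(x,a_q)\le r_l+1$. We claim that $d(x,b_q)>r_l$. If $q<t$, this follows from $d(x,a_{q+1})>r_l+1$ and $d(a_{q+1},b_q)\le1$. If $q=t$, it follows from $d(a_t,b_t)\ge L$.

Since $x$ is tilted, $d'(x,b_q)\ge L-r_l$, and so $d'(x,a_q)\ge L-r_l-1$. In particular $q>p_l$. Moreover,
$$d(a_q,\mathrm{top}(x))\le r_l+2\qquad\text{and}\qquad d'(a_q,\mathrm{top}(x))\ge L-r_l-2.$$
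So $a_q$ is $r_{l+1}$-tilted, and we set $p_{l+1}=q$.

**Counting the steps.** Let $x=a_{p_l}$ and $y=a_{p_{l+2}}$. The choice of $p_{l+1}$ gives $d(x,y)>r_l+1$. Applying the tilt of $x$ to $\mathrm{top}(y)$ gives $d'(x,y)\ge L-r_l-1$. Both distances are therefore at least $L/4$.

By (1), the function equal to $\min\{d,d'\}+2$ on pairs of distinct agents satisfies the hypothesis of Proposition 5. Together with (2), this gives
$$\sum_{p_l\le m<p_{l+2}}(f_m+3)\ge L/16.$$
The even values of $l$ give $H$ disjoint ranges of indices, all strictly between $s$ and $t$.

Let $h\ge2$. Among the $h$ largest of $f_{s+1},\dots,f_{t-1}$, two have indices less than $T/(h-1)$ apart. By induction, the $h$th largest is at most $K\sqrt{T/(h-1)}$. So all of these values except the largest sum to at most $2KT$. Discarding the range that contains the largest, if there is one, we get
$$\frac{L}{96}\cdot\frac L{16}\le (H-1)\frac L{16}\le(2K+3)T\le3KT.$$
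Thus $L^2\le4608KT<K^2T$, a contradiction. For the last assertion, take $t-s$ to be the period of the walk. ∎

A majority argument turns this pairwise statement into one about all scenarios.

*Proof of the upper bound in Theorem 4.* Let $R=K\sqrt n$. We show that every finite family of scenarios has an agent within $3R+2$ of $b$ in all of its members. This suffices: if every agent had $\bar d(a,b)>3R+2$, one witnessing scenario per agent would form a family with no such agent.

By Lemma 8, we can orient each pair of distinct scenarios so that $i\to j$ implies $d_j(b^i,b)\le R$. Let $G_j=\{j\}\cup\{i:i\to j\}$. Apply Proposition 6 to the skew-symmetric matrix with $S_{ji}=1$ whenever $i\to j$. This gives a distribution $p$ with $p(G_j)>1/2$ for every $j$.

Say that $i$ *approves* $l$ if
$$p\{l': b^i\text{ strictly prefers }\mathrm{top}(b^{l'})\text{ to }\mathrm{top}(b^l)\}<1/2.$$
Each $i$ approves a set of mass at least $1/2$. By averaging, some $l$ is approved by a set of mass at least $1/2$.

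Now fix any $j$. Some $i\in G_j$ approves $l$. There is then an $l'\in G_j$ such that $b^i$ ranks $\mathrm{top}(b^l)$ no later than $\mathrm{top}(b^{l'})$. By (1),
$$d_j(b^l,b)\le d_j(b^l,b^i)+R\le d_j(b^i,b^{l'})+2+R\le3R+2.\qquad∎$$

## 4 A Mechanism with Polylogarithmic Distortion

We construct a lottery with $\mathbb E[\bar d(a,M(a))]=O(\log^6n)$ for every agent $a$. By Proposition 7, we may assume that $n$ is large. All implicit constants are absolute.

Let $d^*=\min\{\bar d,n^4\}$. Truncating the metric of a scenario at $n^4$ gives another scenario, and the scenarios bounded by $n^4$ form a compact set. For each pair of points, choose such a scenario that attains $d^*$ on that pair. It can be found by solving one linear program per perfect matching. We obtain a family $\mathcal J$ of at most $4n^2$ scenarios with $d^*=\max_{i\in\mathcal J}d_i$. In particular, $d^*$ is a consistent metric. All scenarios in this section belong to $\mathcal J$.

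Put $\beta=1000\ln n$. The *scales* are $\tau_k=2^k\beta^2$ for $0\le k\le N+1$, where $N=O(\beta)$ is the first index with $\tau_N\ge n^4$. For a function $\varphi$ on agents, write $\varphi(A)=\sum_a\varphi(a)$.

### 4.1 A Common Geometry at Each Scale

Fix a scale $\tau$. For an agent $x$, take the longest prefix of her list with $d^*$-diameter at most $\tau$, and let $u(x)$ be the next item. Define
$$R_i(x)=1+\min\{\tau+1,\ d_i(x,u(x))\},$$
reading $d_i(x,u(x))=\infty$ if the prefix is all of $B$. This is the radius that scenario $i$ gives to the prefix. Note that $1\le R_i(x)\le\tau+2$.

**Lemma 9.**

(a) $R_i$ is $1$-Lipschitz with respect to $d_i$ and is nondecreasing in $\tau$.

(b) For each agent $x$, some scenario $j$ has $R_j(x)\ge\tau/2$.

(c) If $d_i(x,b)<R_i(x)-1$ for some $i$, then $d_l(x,b)\le R_l(x)-1$ for all $l$.

*Proof.* Every pair of items with $d^*(b,b')>\tau$ has a member outside the prefix. If $u(x)$ exists, one such pair consists of $u(x)$ and a member of the prefix. Hence
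$$d_i(x,u(x))=\min_{b,b':\ d^*(b,b')>\tau}\max\{d_i(x,b),d_i(x,b')\},$$
which gives (a). The same pair shows that $d^*(x,u(x))>\tau/2$, which gives (b).

In (c), the item $b$ must lie in the prefix. So $d_l(x,b)\le d_l(x,u(x))$, and also $d_l(x,b)\le1+d^*(\mathrm{top}(x),b)\le\tau+1$. ∎

For distinct agents $x$ and $y$, let
$$\kappa(x,y)=\min_i\ \frac{d_i(x,y)+2}{d_i(x,y)+2+\min\{R_i(x),R_i(y)\}}.$$
Let $\rho$ be the shortest-path metric on $A$ with edge lengths $\kappa$. Two agents are close in $\rho$ if they are close in *some* scenario, relative to its radii. The next lemma shows that this closeness has consequences in *every* scenario.

**Lemma 10.**

(a) $\rho\le1$, $\rho$ is nonincreasing in $\tau$, and $\rho(x,y)\le(d_i(x,y)+2)/R_i(x)$ for all $i$.

(b) If $\rho(x,y)<1/8$, then $d_i(x,y)\le R_i(x)$ and $R_i(y)\le2R_i(x)$ for all $i$.

*Proof.* Part (a) follows from $\rho\le\kappa$ and Lemma 9(a).

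For (b), we first check the hypothesis of Proposition 5. Let $x,y,z$ be distinct. By symmetry, assume that $y$ ranks $\mathrm{top}(z)$ no later than $\mathrm{top}(x)$. Let $i$ attain $\kappa(x,y)$, and put $\delta=d_i(x,y)+2$ and $m=\min\{R_i(x),R_i(y)\}$. By (1), $d_i(y,z)\le\delta$. Hence $d_i(x,z)+2\le2\delta$ and $R_i(z)\ge m-\delta$, so
$$\kappa(x,z)\le\frac{2\delta}{2\delta+\max\{m-\delta,0\}}\le\frac{2\delta}{\delta+m}=2\kappa(x,y).$$

Thus $\rho(x,y)<1/8$ implies $\kappa(x,y)<1/2$. If $x\ne y$, some scenario $l$ then has $d_l(x,\mathrm{top}(y))<R_l(x)-1$. Lemma 9(c) gives $d_i(x,y)\le R_i(x)$ for all $i$, and Lemma 9(a) gives the other inequality. ∎

By (2) and Lemma 10(a), for any $x,x'\in\{b^i,b^j\}$,
$$\rho(b^i,b^j)\le\frac{f_{ij}(b)+3}{\min\{R_i(x),R_j(x')\}}. \tag{3}$$

**Soft clusters.** Let $Z$ be a maximal set of agents whose pairwise $d^*$-distances exceed $\tau/100$. Its members are the *centers*, and we regard centers at different scales as distinct objects. For $z\in Z$, define
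$$Q(x,z)=\frac{e^{-\beta\rho(x,z)}}{\sum_{z'\in Z}e^{-\beta\rho(x,z')}},\qquad V_z=\{x\in A:\rho(x,z)\le1/10\}.$$
The function $\ln Q(\cdot,z)$ is $2\beta$-Lipschitz with respect to $\rho$. By Lemmas 9(b) and 10(a), every agent is within $\rho$-distance $1/40$ of a center. Therefore
$$Q(x,z)\le n^{-75}\qquad\text{for }x\notin V_z. \tag{4}$$

For each center $z$, fix a scenario $j(z)$ with $R_{j(z)}(z)\ge\tau/2$. We abbreviate $b^z=b^{j(z)}$ and $F_{zi}(b)=f_{j(z),i}(b)+3$. Lemma 10(b) gives
$$R_{j(z)}(x)\ge\tau/4\qquad\text{whenever }\rho(x,z)<1/8. \tag{5}$$
Since $d_{j(z)}(b^z,b)\le1$, Lemma 9(c) then gives
$$b^z\in V_z\quad\Longrightarrow\quad d_i(b^z,b)\le R_i(b^z)-1\ \text{ for all }i. \tag{6}$$

### 4.2 The Clusters Are Nearly Balanced

So far the clusters contain only agents. We will place each item with its $d^*$-nearest agent, so we must show that few items are far from all agents. We begin with a local form of Lemma 8.

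**Lemma 11.** Let $z\in Z$. Suppose that $0<\varphi\le Q(\cdot,z)$ and that $\ln\varphi$ is $6\beta$-Lipschitz with respect to $\rho$. Then for every scenario $i$,
$$\sum_b\varphi(b^z)F_{zi}(b)\le O(\beta)\,\varphi(A)+O(n^{-70}).$$

*Proof.* By (4), items with $b^z\notin V_z$ contribute $O(n^{-70})$. Disagreements below $1$ and the additive $3$ contribute at most $4\varphi(A)$. We charge each remaining disagreement to a stretch of agents on its $(j(z),i)$-walk.

Let $r=R_i(z)$ and $U=\{x:\rho(x,z)<1/8\}$. By Lemma 10(b) and (5), both $R_i$ and $R_{j(z)}$ are at least $r/5$ on $U$. Consider an item $b=b_t$ with $b^z=a_{t+1}\in V_z$ and $f=f_t\ge1$. By (6), $f\le R_i(b^z)\le2r$. Put
$$\lambda=\lambda(f)=\frac{\min\{f^{3/2},\ r/\beta\}}{2K^2}.$$
The *stretch* of $b$ is the sequence $a_{t+1},\dots,a_{t+1+\lfloor\lambda\rfloor}$.

Since $K\sqrt\lambda<f$, Lemma 8 shows that $f_{t+1},\dots,f_{t+\lfloor\lambda\rfloor}$ are all less than $f$. Among $t$ and the indices of the $h$ largest of these values, two are at most $\lambda/h$ apart. So the $h$th largest is at most $K\sqrt{\lambda/h}$, and the values sum to at most $2K\lambda$.

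By (3), a step from $a_m\in U$ to $a_{m+1}$ has $\rho$-length at most $5(f_m+3)/r$. By induction along the stretch, it stays within $\rho$-distance $5(2K+3)\lambda/r\le1/\beta$ of $b^z$, and hence inside $U$. So $\varphi\ge e^{-6}\varphi(b^z)$ on the stretch, and
$$\varphi(b^z)f\le e^6\,\frac f{\lambda(f)}\sum_{x\text{ in the stretch}}\varphi(x).$$

It remains to add up the factors $f/\lambda(f)$ charged to one agent $a_m$. Fix a power of two $v\in[1,2r]$. The indices $t$ with $f_t\in[v,2v)$ whose stretch covers position $m$ lie in an interval of length $\lambda(2v)$. By Lemma 8 they are at least $(v/K)^2$ apart, so there are at most three of them. Each charges $O(v^{-1/2}+v\beta/r)$. The sum over $v$ is $O(\beta)$. ∎

We will compare two neighboring centers through a scenario in which they are far apart. A center may have many neighbors, but it ranks them in the same order in every scenario. This lets a small total weight of scenarios serve them all. Call distinct centers $z,z'\in Z$ *neighbors* if $d^*(z,z')\le5\tau$.

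**Lemma 12.** There are weights $P_i(z)\ge0$ with $\sum_iP_i(z)=O(\beta)$ for each $z\in Z$, such that all neighbors $z,z'$ satisfy
$$\sum_i\min\{P_i(z),P_i(z')\}\,d_i(z,z')\ge\tau/200.$$

*Proof.* Put $\sigma=\tau/\beta$, so that $\sigma\ge1$ and $\sigma\ln|\mathcal J|\le\tau/200$. For neighbors $z,z'$, let
$$G(z,z')=\sigma\ln\sum_ie^{d_i(z,z')/\sigma},\qquad p_i(z,z')=e^{(d_i(z,z')-G(z,z'))/\sigma}.$$
Then $p(z,z')$ is a probability vector, and $\tau/100\le G(z,z')\le6\tau$. Its entropy is at most $\ln|\mathcal J|$, so
$$\sum_ip_i(z,z')\,d_i(z,z')\ge G(z,z')-\sigma\ln|\mathcal J|\ge\tau/200.$$
Let $P_i(z)$ be the maximum of $p_i(z,z')$ over the neighbors $z'$ of $z$, or $0$ if there are none. The required inequality follows because $p_i$ is symmetric in $z$ and $z'$.

To bound the total weight, divide the neighbors of $z$ into at most $6\beta+1$ groups according to $\lfloor G(z,z')/\sigma\rfloor$. In each group, choose a member $z''$ whose favorite item $z$ ranks last. By (1), every $z'$ in the group has $p_i(z,z')\le e^3p_i(z,z'')$ for all $i$. So each group adds at most $e^3$ to $\sum_iP_i(z)$. ∎

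Let $g(b)$ be an agent nearest to item $b$ in $d^*$, and let $\eta(b)=d^*(g(b),b)$. In the next lemma, $R'$, $\rho'$ and $Q'$ refer to a second scale $\tau'$.

**Lemma 13.** Let $w$ be a center at a scale $\tau'\ge\tau$. Suppose that $0<\varphi\le Q'(\cdot,w)$ and that $\ln\varphi$ is $4\beta$-Lipschitz with respect to $\rho'$. Then
$$\sum_{b:\ \eta(b)>\tau+1}\varphi(b^w)\le O(\beta^3/\tau)\,\varphi(A)+O(n^{-60}).$$

*Proof.* Each cluster at scale $\tau$ will claim items according to its own scenario. Far items are never claimed, and the total claim is nearly correct. So it suffices to show that little is claimed in excess.

For $z\in Z$, let $\varphi_z=\varphi\cdot Q(\cdot,z)$. Since $\rho'\le\rho$, Lemma 11 applies to $\varphi_z$. Also $\sum_z\varphi_z(A)=\varphi(A)$.

Say that $z$ *claims* $b$ if $b^z\in V_z$. Set $\psi_z(b)=\varphi_z(b^z)$ in that case and $\psi_z(b)=0$ otherwise, and let $\Psi(b)=\sum_z\psi_z(b)$. By (6), a claimed item has $\eta(b)\le\tau+1$. By (4),
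$$\sum_b\Psi(b)\ge\varphi(A)-n^{-73}=\sum_b\varphi(b^w)-n^{-73}.$$
So the sum in the lemma is at most
$$\sum_b\big(\varphi(b^w)-\Psi(b)\big)_+\le\sum_b\big(\Psi(b)-\varphi(b^w)\big)_++n^{-73}. \tag{7}$$

Let $z'$ claim $b$. The Lipschitz bounds for $\ln\varphi$ and $\ln Q$ give
$$\varphi(b^w)=\sum_z\varphi(b^w)\,Q(b^{z'},z)\ge\sum_z\psi_z(b)\Big(1-4\beta\rho'(b^z,b^w)-2\beta\rho(b^z,b^{z'})\Big).$$
Averaging over $z'$ with weights $\psi_{z'}(b)/\Psi(b)$, we find that $(\Psi(b)-\varphi(b^w))_+\le4\beta X(b)+2\beta Y(b)$, where
$$X(b)=\sum_z\psi_z(b)\,\rho'(b^z,b^w),\qquad Y(b)=\sum_{z,z'}\frac{\psi_z(b)\psi_{z'}(b)}{\Psi(b)}\,\rho(b^z,b^{z'}).$$
For unclaimed items, set $X(b)=Y(b)=0$.

**Bounding $X$.** Terms with $b^z\notin V_w$ contribute at most $n^{-73}$ in total. In the other nonzero terms, (5) and Lemma 9(a) show that both $R'_{j(w)}(b^z)$ and $R'_{j(z)}(b^z)$ are at least $\tau/4$. So (3) gives $\rho'(b^z,b^w)\le4F_{z,j(w)}(b)/\tau$. Applying Lemma 11 to each $\varphi_z$,
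$$\sum_bX(b)\le O(\beta/\tau)\,\varphi(A)+O(n^{-69}).$$

**Bounding $Y$.** Let distinct centers $z,z'$ claim $b$, and write $a=b^z$ and $a'=b^{z'}$. Fix a scenario $i$, and let $r=\max\{R_i(a),R_i(a')\}$. By Lemma 10(b) and (6), each of the four steps of the path $z,a,b,a',z'$ has $d_i$-length at most $r$. So
$$d_i(z,z')\le4r\le5\tau.$$
As this holds for every $i$, the centers are neighbors.

We claim that
$$r\,\rho(a,a')\le40\big(F_{zi}(b)+F_{z'i}(b)\big).$$
By symmetry, assume that $r=R_i(a)$. By (3) and (5), $\rho(a,b^i)\le5F_{zi}(b)/r$. If $\rho(a,b^i)\ge1/8$, the claim follows from $\rho(a,a')\le1$. Otherwise $R_i(b^i)\ge r/2$ by Lemma 10(b). Then (3), used with $R_i(b^i)$ and $R_{j(z')}(a')$, gives $\rho(a',b^i)\le5F_{z'i}(b)/r$. The claim now follows from the triangle inequality.

Thus $d_i(z,z')\,\rho(a,a')\le160(F_{zi}(b)+F_{z'i}(b))$ for every $i$. Multiply by $\min\{P_i(z),P_i(z')\}$ and sum over $i$. Lemma 12 gives
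$$\rho(b^z,b^{z'})\le O(1/\tau)\sum_i\big(P_i(z)F_{zi}(b)+P_i(z')F_{z'i}(b)\big).$$
Each term on the right involves only one of the two centers, so we can sum out the other. By Lemmas 11 and 12,
$$\sum_bY(b)\le O(1/\tau)\sum_z\sum_iP_i(z)\sum_b\psi_z(b)F_{zi}(b)\le O(\beta^2/\tau)\,\varphi(A)+O(n^{-69}).$$
Substituting both bounds into (7) completes the proof. ∎

From now on, a subscript $k$ refers to the scale $\tau_k$. Let $B_k=\{b:\eta(b)\le\tau_k/\beta\}$. These sets grow with $k$.

**Lemma 14.** Let $k\le N$, $w\in Z_k$ and $w'\in Z_{k+1}$, and put $\varphi=Q_k(\cdot,w)\,Q_{k+1}(\cdot,w')$. Then
$$\Big|\sum_{b\in B_k}\varphi(g(b))-\varphi(A)\Big|\le O(\beta^5/\tau_k)\,\varphi(A)+O(n^{-50}).$$

*Proof.* The function $\ln\varphi$ is $4\beta$-Lipschitz with respect to $\rho_k$. We write $\varphi(A)=\sum_b\varphi(b^w)$ and compare the two sums term by term.

Let $b\in B_k$. If neither $g(b)$ nor $b^w$ lies in $V_w$, both terms are at most $n^{-75}$. Otherwise we use $d_{j(w)}(g(b),b^w)\le\eta(b)+1$. Lemma 10(a) and (5) give
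$$\rho_k(g(b),b^w)\le4(\eta(b)+3)/\tau_k=O(1/\beta).$$
So the two terms differ by $O(\beta/\tau_k)(\eta(b)+3)\varphi(b^w)$.

If $b\notin B_k$, its term $\varphi(b^w)$ is at most $(\beta/\tau_k)\min\{\eta(b),\tau_k\}\varphi(b^w)$. The total difference is therefore at most
$$O(\beta/\tau_k)\sum_b\varphi(b^w)\big(3+\min\{\eta(b),\tau_k\}\big)+O(n^{-74}).$$
Finally,
$$\min\{\eta(b),\tau_k\}\le\tau_0+1+\sum_{l<k}\tau_l\,\mathbf 1[\eta(b)>\tau_l+1].$$
Applying Lemma 13 at each scale $\tau_l$ bounds the sum over $b$ by $O(\beta^2+k\beta^3)\varphi(A)+O(n^{-56})$. Since $k=O(\beta)$, the lemma follows. ∎

To remove the additive error, we mix in a little noise. Let
$$\tilde Q_k(x,z)=(1-n^{-10})\,Q_k(x,z)+n^{-10}/|Z_k|.$$
Each product $\tilde\varphi=\tilde Q_k(\cdot,w)\tilde Q_{k+1}(\cdot,w')$ is a combination, with coefficients in $[0,1]$, of at most $n^2$ functions covered by Lemma 14. Also $\tilde\varphi(A)\ge n^{-21}$. So there is an absolute constant $C$ such that
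$$\Big|\sum_{b\in B_k}\tilde\varphi(g(b))-\tilde\varphi(A)\Big|\le\varepsilon_k\,\tilde\varphi(A),\qquad\text{where }\varepsilon_k=C\beta^5/\tau_k. \tag{8}$$
Summing over $w'$ shows that (8) also holds for $\tilde\varphi=\tilde Q_k(\cdot,w)$.

### 4.3 The Mechanism

Let $s$ be the first index with $\varepsilon_s\le1/10$, so that $\tau_s=O(\beta^5)$. For $s\le k\le N$, define two measures, both zero unless $b\in B_k$:
$$\nu_k(b,w)=\theta_w\,\tilde Q_k(g(b),w),\qquad \pi_k(b,w,w')=\theta_{ww'}\,\tilde Q_k(g(b),w)\,\tilde Q_{k+1}(g(b),w').$$
The factors $\theta$ are chosen so that
$$\sum_b\nu_k(b,w)=\sum_a\tilde Q_k(a,w),\qquad\sum_b\pi_k(b,w,w')=\sum_a\tilde Q_k(a,w)\,\tilde Q_{k+1}(a,w').$$
By (8), each $1/\theta$ lies in $[1-\varepsilon_k,1+\varepsilon_k]$.

Each agent will hold a random *state*, consisting of an item and one or two centers. The *aggregate* is the sum, over all agents, of the distributions of their states.

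We change the aggregate by *rebalancing*. Suppose that the states are divided into blocks, that the aggregate $\mu$ and a target $\mu'$ have equal mass on each block, and that $\mu'\ge(1-\delta)\mu$. Each agent keeps her state with probability $1-\delta$. Otherwise she draws a new state from her current block, with probability proportional to $\mu'-(1-\delta)\mu$. The new aggregate is $\mu'$.

> **Algorithm 1** (Rebalancing across scales).
>
> 1. Each agent $a$ draws $w\sim\tilde Q_s(a,\cdot)$, and then an item $b$ with probability proportional to $\nu_s(b,w)$.
> 2. For $k=s,\dots,N-1$:
>    - Each agent, in state $(b,w)$, draws $w'\sim\tilde Q_{k+1}(g(b),\cdot)$. Rebalance to $\pi_k$, with blocks indexed by $w$ and $\delta=2\varepsilon_k$.
>    - Each agent forgets $w$. Rebalance to $\nu_{k+1}$, with blocks indexed by $w'$ and $\delta=2\varepsilon_k$.
> 3. Let $x(a,b)=(1-\varepsilon_N)\Pr[a\text{ ends with }b]$ if $d^*(a,b)<n^4$, and $x(a,b)=0$ otherwise. Let $\Delta=n-\sum_{a,b}x(a,b)$.
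> 4. Let $M_0$ be the permutation matrix of the RepMatch matching. Find a doubly stochastic matrix $y\le x+\Delta M_0$, and output a random perfect matching with marginals $y$.

*Proof of Theorem 1.* **The algorithm is well defined.** After step 1, the aggregate is $\nu_s$. Suppose that round $k$ starts with aggregate $\nu_k$. In both rebalancing steps, the block masses agree by the choice of the factors $\theta$. In both, the target is at least $(1-\varepsilon_k)/(1+\varepsilon_k)\ge1-2\varepsilon_k$ times the aggregate. For the second step, this uses $B_k\subseteq B_{k+1}$ and $\varepsilon_{k+1}\le\varepsilon_k$.

The final aggregate $\nu_N$ gives each item mass at most $1/(1-\varepsilon_N)$. So all row and column sums of $x$ are at most $1$.

By the max-flow min-cut theorem, $y$ exists provided that $x+\Delta M_0$ has mass at least $|S|+|U|-n$ on every rectangle $S\times U\subseteq A\times B$. The matrix $x$ has mass at least $|S|+|U|-n-\Delta$ there. If $|S|+|U|>n$, then $M_0$ has an edge in the rectangle, which supplies the missing $\Delta$. The Birkhoff–von Neumann theorem turns $y$ into a lottery.

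**The cost of one agent.** Fix an agent $a$. Call a state *typical* if $g(b)\in V_z$ for each center $z$ in the state. By (4), each aggregate above gives atypical states mass $O(n^{-9})$. So, except with probability $O(\beta n^{-9})$, all of her states are typical and her first center $w$ has $a\in V_w$. Since $d^*\le n^4$, the exceptional event adds $o(1)$ to her expected $d^*$-cost.

Otherwise, Lemma 10(b) and the definition of $B_k$ show that her first item is within $d^*$-distance $O(\tau_s)$ of her. They also show that a redraw in round $k$ moves her item by $O(\tau_k)$, because the old and new states share a center. She redraws at most $4\varepsilon_k$ times in expectation in round $k$. Her expected $d^*$-distance to her final item is therefore
$$O(\tau_s)+\sum_{k=s}^{N-1}O(\varepsilon_k\tau_k)=O(\beta^6).$$

By Markov's inequality, $\Delta\le n\varepsilon_N+n\cdot O(\beta^6/n^4)=O(\beta^6/n^3)$. On the support of $x$ we have $\bar d=d^*$. By Proposition 7,
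$$\sum_by(a,b)\,\bar d(a,b)\le O(\beta^6)+\Delta\cdot O(n^2)=O(\log^6n).\qquad∎$$

*Proof of Corollary 2.* Some matching $M$ in the support of the lottery has $\sum_a\bar d(a,M(a))=O(n\log^6n)$. Output it and apply Markov's inequality. ∎

## 5 Lower Bounds

Both lower bounds offer two routes from surplus agents to surplus items. One route can be crossed in short steps, while the other is stretched in a way that the rankings do not reveal.

Call a cost function $c:A\times B\to[1,\infty)$ *realizable* if
$$c(a,b)\le c(a,b')+c(a',b')+c(a',b)\qquad\text{for all }a,a',b,b'. \tag{9}$$
Shortest paths extend any such function to a metric on $A\cup B$.

Place the agents and items at *sites*, which are the vertices of a connected graph with graph distance $D$. Fix a nonempty set $P$ of sites and a cap $L\in[1,\infty]$, and put $\gamma(x)=\sqrt{D(x,P)}$. For an agent $a$ at site $x$ and an item $b$ at a site $y\ne x$, define
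$$c(a,b)=2+\min\big\{L,\ \max\{D(x,y),\gamma(x)\}\big\}. \tag{10}$$
For each agent, this is a nondecreasing function of $D(x,y)$, whatever the choice of $P$.

**Lemma 15.** Suppose that the costs within each site $x$ satisfy (9) and lie between $1$ and $\max\{1,\min\{L,\gamma(x)\}\}$. Together with (10), they form a realizable cost function.

*Proof.* For $x\ne y$, let $\sigma(x,y)=\min\{L,\max\{D(x,y),\gamma(x),\gamma(y)\}\}$. With $\sigma(x,x)=0$, this is a metric on sites.

If $m=\max\{D(x,y),\gamma(x)\}$, then $\gamma(y)^2\le m^2+m$, so $\gamma(y)\le m+1$. Hence $c\ge\sigma+1$ on all agent–item pairs, and $c\le\sigma+2$ on pairs at different sites. This proves (9) when $a$ and $b$ are at different sites.

Now let $a$ and $b$ share a site $x$. If $a'$ and $b'$ are also there, (9) holds by assumption. Otherwise, one term on its right side joins $x$ to another site, and is at least $1+\min\{L,\gamma(x)\}\ge c(a,b)$. ∎

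Both constructions below extend to intermediate values of $n$ by adding co-located agent–item pairs far from everything else.

*Proof of the lower bound in Theorem 4.* Let $L$ be a positive integer and $m=L^2+L$. Put one agent at each integer in $[-m,m]$ and one ordinary item at each nonzero integer in that range. There is one further item $b$. The agent at $x$ gives the ordinary item at $y$ the key $|x-y|$, and gives $b$ the key $m+1-|x|$. She ranks items by increasing key, breaking ties arbitrarily.

Place $b$ at site $m+1$ of the line. Apply Lemma 15 with $P=\{0,\dots,m+1\}$, cap $L$, and cost $1$ within sites.

These costs are consistent with the rankings, because replacing $D$ by the key does not change (10). This needs checking only for the item $b$ and an agent at $x<0$. There the cost is $L+2$ either way, since $\gamma(x)\ge L$ or the key is at least $L$.

Shift each agent at $x\ge0$ one step to the right, and leave the others in place. This shows that $\mathrm{OPT}\le3$. Yet every agent at $x\le0$ is at distance $L+2$ from $b$. In the mirror-image metric, the same holds for every agent at $x\ge0$. So any random choice of agent has expected distance at least $L/2=\Omega(\sqrt n)$ in one of the two metrics. ∎

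A lottery can dilute a single long edge among many agents. To prevent this, we make the flow along the routes as thick as the routes themselves, and nest the construction.

*Proof of Theorem 3.*

**Construction.** Let $m_0=32$ and $m_k=m_{k-1}^3$. The instance $I_0$ has $n_0=1$ agent and one item. To build $I_k$, write $m=m_k$ and take a cycle with sites $0,\dots,2m-1$.

- Site $0$ holds $n_{k-1}$ agents and no items.
- Site $m$ holds $n_{k-1}$ items and no agents.
- Every other site holds a copy of $I_{k-1}$.

Thus $n_k=(2m-1)n_{k-1}$. Each agent first lists the items in her own copy, if she has one, as in $I_{k-1}$. She then lists the other items by distance along the cycle, breaking ties arbitrarily.

**Claim 16.** There is a function $h_k:A\cup B\to[0,2m_k]$ on $I_k$ with
$$\sum_ah_k(a)-\sum_bh_k(b)\ge kn_k/4.$$
Moreover, each agent $a$ has a realizable cost function $c_a$, consistent with $I_k$ and bounded by $2m_k$, such that $\mathrm{OPT}(c_a)\le3$ and
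$$h_k(a)-h_k(b)\le2c_a(a,b)\qquad\text{for all items }b.$$

*Proof.* For $k=0$, take $h_0=0$ and $c_a=1$. For $k\ge1$, call a site *deep* if its distance from $\{0,m\}$ is at least $4m_{k-1}^2$. For an agent or item $v$ at site $x$, let
$$h_k(v)=D(x,m)+\begin{cases}h_{k-1}(v)&\text{if }x\text{ is deep,}\\0&\text{otherwise.}\end{cases}$$
This is at most $m+2m_{k-1}\le2m$.

The terms $D(x,m)$ contribute $mn_{k-1}\ge n_k/2$ to the difference of sums. At least $2m-16m_{k-1}^2$ sites are deep. Since $m_{k-1}\ge8(k-1)$, the difference is at least
$$n_k\left(\frac12+\Big(1-\frac8{m_{k-1}}\Big)\frac{k-1}4\right)\ge\frac{kn_k}4.$$

Now fix an agent $a$ at site $x$. Let $P$ be a half of the cycle, running from $0$ to $m$ inclusive, that does not contain $x$ in its interior. Between sites, use (10) with $L=\infty$. If $x$ is deep, use the inductive cost function $c_a$ within $x$. Make every other within-site cost equal to $1$.

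When $x$ is deep, $\gamma(x)\ge2m_{k-1}$, which bounds the inductive costs. So Lemma 15 applies, and the costs are consistent with the rankings. They are at most $m+2\le2m$.

To see that $\mathrm{OPT}\le3$, match the agents at each site of $P$ to the items at the next site toward $m$, at cost $3$ each. Match every site outside $P$ internally, at cost at most $3$ per agent.

For an item $b$ at $x$, the last inequality of the claim holds by induction if $x$ is deep, and trivially otherwise. For $b$ at $y\ne x$, we have
$$h_k(a)-h_k(b)\le D(x,y)+\gamma(x)\le2c_a(a,b).\qquad∎$$

**Establishing the bound.** By Claim 16, every perfect matching $M$ of $I_k$ satisfies
$$\sum_ac_a(a,M(a))\ge kn_k/8.$$
So under any lottery, some agent $a$ has expected cost at least $k/8$ in the metric given by $c_a$, where $\mathrm{OPT}\le3$.

If distant pairs are added, set $h_k=0$ on them. Since $h_k\ge0$, the same bound holds for the sum over the original agents. Finally, $\log n_k=O(3^k)$, so we may take $k=\Omega(\log\log n)$. ∎

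## 6 Discussion

Rankings are enough to protect every agent in expectation, up to a polylogarithmic factor, although no mechanism can prevent one agent from being unlucky by a factor of order $\sqrt n$. Our two bounds on the ex-ante max-distortion do not match, and we have not tried to optimize the exponent $6$.

**Open Problem 1.** Is the optimal ex-ante max-distortion $\Theta(\log\log n)$? Can a polylogarithmic bound be attained in polynomial time?

Our proof uses the maximum objective through (1), which needs every agent to be within $\mathrm{OPT}$ of her favorite item. We make no claim for other monotone symmetric norms, and it would be interesting to know whether one lottery can serve them all.

We also leave open the optimal deterministic max-distortion. Theorem 4 finds a nearby agent for each item separately, but it may name the same agent many times.

**Open Problem 2.** Can the agents in Theorem 4 be chosen to be distinct, giving a deterministic mechanism with max-distortion $O(\sqrt n)$?
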